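# A Short Proof of the Reconstruction Guarantee for the Spectral Indian Buffet Process

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral algorithm of Tung, Wu, Zaheer and Smola recovers the dictionary of a linear Gaussian model with an Indian Buffet Process (IBP) prior from four moments. We give a short, self-contained proof of its reconstruction guarantee. The main step is one scalar inequality, which shows that a crude square-root bound on the eigenvector error survives every round of deflation. The proof also removes an exponential dependence on the number of features. For the Hierarchical Dirichlet Process (HDP), we show that the companion guarantee is false as stated, and we derive a corrected one from the same lemmas.

## 1 Introduction

Latent feature models explain each observation as a sum of a few hidden causes. The IBP (Griffiths and Ghahramani, 2011) is the standard prior when the number of causes is unknown. Spectral methods fit such models by whitening the data and decomposing a higher-order tensor. The technique comes from independent component analysis (Comon, 1994), and it has finite-sample guarantees in many settings (Arora et al., 2012; Hsu and Kakade, 2013; Anandkumar et al., 2014).

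Tung and Smola (2014) brought this technique to the IBP. The full analysis appears in Tung et al. (2017), cited below as TWZS. Their proof follows Hsu and Kakade (2013). It conditions on each of the $2^K$ feature patterns, develops fourth-order tail bounds, and imports perturbation results for whitening and eigendecomposition. Later work on binary features, such as Jaffe et al. (2018) and Gu et al. (2026), concerns different estimators.

The delicate part of the algorithm is deflation, since each component that is subtracted leaves an error behind. The simplest earlier treatment we know is that of Mu et al. (2015), which builds on Anandkumar et al. (2014). For a perturbation of size $\eta$, it has three stages. An averaging inequality locates the maximizer to within $O(\sqrt\eta)$. The optimality conditions improve this to $O(\eta)$. Finally, a vector-valued deflation lemma, which treats large and small coordinates separately, carries the improved bound through an induction.

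We show that the first stage is enough. The tensors have order at least three, so an eigenvector error of $\sqrt\eta$ disturbs the objective near the remaining components only at order $\eta^{3/2}$. This is below the original noise, and the crude bound therefore reproduces itself. The price is a stricter polynomial condition on $\eta$, which the theorem allows.

The averaging inequality is from Lemma 2.3 of Mu et al. (2015), and Mu et al. (2017) use it for a constrained variant of deflation. The observation that deflation errors are of higher order near other components goes back to Anandkumar et al. (2014). Our contribution is to close the induction with objective values alone. Apart from Weyl's inequality and textbook moment inequalities, the proof relies on no outside result.

**Outline:** The argument has three steps.

- Bound the moments entry by entry, without conditioning on the features.
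- Compare the whitened dictionary with the nearest orthogonal matrix.
- Apply one scalar inequality to all rounds of deflation, in orders three and four.

Sections 2–4 describe the model, its tensors and the algorithm. Section 5 bounds the moments and states the guarantees. Appendix A proves the main theorem, Appendix B extends it to the tensor power method, and Appendix C treats the HDP.

## 2 Model Settings

**Linear Gaussian Latent Feature Model.** As in TWZS, the number of features $K$ and their probabilities $\pi_i\in(0,1)$ are fixed but unknown. We observe $m$ independent copies of
$$x=\Phi z+\sigma g,\qquad z_i\sim\mathrm{Bernoulli}(\pi_i),\qquad g\sim\mathcal N(0,I_d).$$
Here $z_1,\dots,z_K,g$ are independent, and $\Phi\in\mathbb R^{d\times K}$ has rank $K<d$ and columns $\Phi_i$. Put
$$q_i=\pi_i(1-\pi_i),\qquad a_i=\sqrt{q_i}\,\Phi_i,\qquad A=(a_1,\dots,a_K).$$
Let $\varsigma_1\ge\dots\ge\varsigma_K>0$ be the nonzero eigenvalues of $AA^\top$. All bounds are expressed through the single parameter
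$$B=d+\frac{\sum_i\|\Phi_i\|^2+\sigma^2}{\varsigma_K}.$$
Since $\varsigma_K\le\|a_i\|^2=q_i\|\Phi_i\|^2$, we have $4\le 1/q_i\le B$.

**Notation.** We use the Euclidean norm for vectors, the spectral norm for matrices, and the Frobenius norm for higher tensors. The contraction $T$ is linear in its first argument, with
$$T(a^{\otimes r},W_1,\dots,W_r)=W_1^\top a\otimes\dots\otimes W_r^\top a.$$
We abbreviate $F(u)=T(F,u,\dots,u)$. The symbol $\mathfrak S_j$ denotes the sum over the $j$ distinct arrangements of the indices.

We write $O_B(t)$ for a quantity of norm at most $B^{c'}t$, where $c'$ is an absolute constant. Because $K<d\le B$, this absorbs numerical factors and sums over indices. A number is *small* if it is at most $B^{-c'}$ for a sufficiently large absolute $c'$. The induction over components uses explicit constants, so no exponent depends on $K$.

## 3 Spectral Characterization

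Let $M_r=\mathbb E[x^{\otimes r}]$, so that $M_1=\Phi\pi$. The cumulants of $x$ of orders two, three and four are
$$
\begin{aligned}
C&=M_2-M_1^{\otimes2},\\
S_3&=M_3-M_1^{\otimes3}-\mathfrak S_3[C\otimes M_1],\\
S_4&=M_4-M_1^{\otimes4}-\mathfrak S_6[C\otimes M_1^{\otimes2}]-\mathfrak S_3[C\otimes C]-\mathfrak S_4[S_3\otimes M_1].
\end{aligned}\tag{1}
$$
Set $S_2=C-\sigma^2I$. Substituting $C=S_2+\sigma^2I$ in (1) gives the tensors of TWZS, with one correction. Their formula for $S_4$ omits the term $-\sigma^2\mathfrak S_6[I\otimes M_1^{\otimes2}]$, which is needed for the diagonal form they state.

**Lemma 1.** *Let $\alpha_i=(1-2\pi_i)/\sqrt{q_i}$ and $\beta_i=1/q_i-6$. Then*
$$S_2=AA^\top,\qquad S_3=\sum_i\alpha_ia_i^{\otimes3},\qquad S_4=\sum_i\beta_ia_i^{\otimes4}.$$
*Moreover $|\alpha_i|,|\beta_i|\le B$, and*
$$1/q_i=\alpha_i^2+4=\beta_i+6.\tag{2}$$

**Proof.** By independence,
$$\log\mathbb E e^{\langle t,x\rangle}=\tfrac12\sigma^2\|t\|^2+\sum_i\log\bigl(1-\pi_i+\pi_ie^{\langle t,\Phi_i\rangle}\bigr).$$
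The second, third and fourth derivatives of $s\mapsto\log(1-\pi_i+\pi_ie^s)$ at zero are $q_i$, $q_i(1-2\pi_i)$ and $q_i(1-6q_i)$. This gives the three tensors. The rest follows from $(1-2\pi_i)^2=1-4q_i$ and $4\le1/q_i\le B$. ∎

## 4 Spectral Algorithm for the IBP

A *top pair* $(\mu,u)$ of a symmetric tensor $D$ consists of a unit vector $u$ maximizing $|D(u)|$ and the value $\mu=D(u)$. Equivalently, it is an eigenpair whose eigenvalue has the largest modulus.

**Algorithm 1** (Excess Correlation Analysis, TWZS). The inputs are the empirical moments $\hat M_1,\dots,\hat M_4$ and a threshold $\theta$.

1. **Estimation.** Compute $\hat C,\hat S_3,\hat S_4$ from (1), and set $\hat S_2=\hat C-\lambda_{\min}(\hat C)I$.
2. **Whitening.** Let $\Sigma$ hold the eigenvalues of $\hat S_2$ above $\theta$, and let $U$ hold their eigenvectors. Take their number as $K$. Set $W=U\Sigma^{-1/2}$ and $\hat W_r=T(\hat S_r,W,\dots,W)$.
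3. **Third order.** Start from $D=\hat W_3$. While a top pair of $D$ has $|\mu|>1$, record it and subtract $\mu u^{\otimes3}$ from $D$.
4. **Fourth order.** Start from $D=\hat W_4-\sum(\mu^2-2)u^{\otimes4}$, summing over the recorded pairs. Record and subtract top pairs until there are $K$ in total.
5. **Reconstruction.** Orient each recorded $u$ so that $\langle u,W^\top\hat M_1\rangle\ge0$, and return $Z^{-1}(W^\dagger)^\top u$. Here $Z^{-1}=\sqrt{\mu^2+4}$ for pairs from step 3, and $Z^{-1}=\sqrt{\mu+6}$ for pairs from step 4.

**Conventions.** By (2), $Z$ is the scale factor of TWZS in closed form. We have fixed three details that their description leaves open.

- Step 4 deflates with the fourth-order eigenvalue, which by (2) is $\mu^2-2$.
- Step 5 takes the signs from the mean. The mean is needed here, because replacing $(\Phi_i,\pi_i)$ by $(-\Phi_i,1-\pi_i)$ only translates $x$ and leaves $S_2,S_3,S_4$ unchanged.
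- The threshold must separate signal from noise. For target accuracy $\epsilon$, we allow any $\theta\in[\epsilon\varsigma_K/2,\ \varsigma_K/2]$. If the correct rank is supplied, as in the analysis of TWZS, no threshold is needed.

**Tensor Power Method.** In place of an exact top pair, one may iterate $u\leftarrow T(D,I,u,\dots,u)$, with normalization, from independent uniformly random starts. One then keeps the iterate with the largest $|D(u)|$ and sets $\mu=D(u)$. Our guarantee covers this solver as well.

## 5 Concentration of Measure Bounds

### 5.1 Concentration of the moments

Multiplying $x$ by $s>0$ and $\theta$ by $s^2$ multiplies the output by $s$ and preserves $B$. In the lemmas and proofs for the IBP we therefore assume $\varsigma_K=1$. Put
$$\xi=m^{-1/2}\log^{5/2}(3/\delta).$$

**Lemma 2.** *If $\xi\le1$, then with probability at least $1-\delta/2$,*
$$\hat M_1=M_1+O_B(\xi),\qquad \hat S_r=S_r+O_B(\xi)\quad(r=2,3,4).$$

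**Proof.** Let $p=\log(8d^4/\delta)\ge2$. Each coordinate satisfies $|x_l|\le B(1+|g_l|)$, so $\|x_l\|_{L^{4p}}\le3B\sqrt p$. By Hölder's inequality, a product $Y$ of at most four coordinates has $\|Y\|_{L^p}\le81B^4p^2$.

Khintchine's inequality states that $\|\sum_j\pm b_j\|_{L^p}\le\sqrt p\,\|b\|$ for independent uniform signs. Together with symmetrization and the triangle inequality, it gives, for independent copies $Y_j$,
$$\Bigl\|\frac1m\sum_jY_j-\mathbb EY\Bigr\|_{L^p}\le\frac{2\sqrt p}{m}\Bigl\|\sum_jY_j^2\Bigr\|_{L^{p/2}}^{1/2}\le\frac{162B^4p^{5/2}}{\sqrt m}.$$
By Markov's inequality, the deviation exceeds $e$ times this bound with probability at most $e^{-p}$. A union bound over at most $4d^4$ entries gives $\hat M_r=M_r+O_B(\xi)$ for all $r\le4$.

The expressions (1) are fixed polynomials in the moments, and $M_r=O_B(1)$. Their errors are therefore $O_B(\xi)$. Finally, $\lambda_{\min}(C)=\sigma^2$ because $K<d$, so Weyl's inequality gives $\lambda_{\min}(\hat C)=\sigma^2+O_B(\xi)$. ∎

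### 5.2 Reconstruction for the IBP

**Theorem 3 (Reconstruction Accuracy).** *There is an absolute constant $c$ with the following property. Let $\epsilon,\delta\in(0,1)$ and*
$$m\ge B^c\,\epsilon^{-4}\log^5(3/\delta).$$
*With probability at least $1-\delta$, Algorithm 1 returns $K$ vectors, and for some permutation $\tau$,*
$$\|\hat\Phi_{\tau(i)}-\Phi_i\|\le\epsilon\sqrt{\varsigma_K}\qquad\text{for all }i\in[K].$$
*The same holds if each top pair is computed by the power method, with at least $2(4K)^9\log(4K/\delta)$ starts and $2\log m$ iterations per start.*

The proof is in Appendix A, and the clause on the power method is proved in Appendix B.

Theorem 3 implies the theorem in Section 5.2 of TWZS. They allow the larger error $(\|\Phi_i\|+\sqrt{\varsigma_1})\epsilon$. Our sample size is a polynomial in five of their ten parameters:
$$d,\qquad 1/\epsilon,\qquad \log(1/\delta),\qquad \sum_i\|\Phi_i\|^2/\varsigma_K,\qquad \sigma^2/\varsigma_K.$$
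In particular, it does not involve their parameter $1/\tilde\pi=\prod_i\min(\pi_i,1-\pi_i)^{-1}$, which is at least $2^K$. For exact top pairs, Remark 8 improves $\epsilon^{-4}$ to $\epsilon^{-2}$.

### 5.3 Reconstruction for the HDP

This subsection is not needed for Theorem 3. In the HDP model of TWZS, the columns of $\Phi$ are $k$ linearly independent distributions on $d$ words. The root of a tree carries fixed positive topic weights $\pi_0$. A node at level $l$ draws its weights from $\mathrm{Dirichlet}(\gamma_l\pi_{\rm parent})$. The leaves lie at a common depth and are documents of at least three words. Empirical moments are averaged over children, level by level.

Their algorithm forms estimates of $S_2=C_3\sum_i\pi_{0i}\Phi_i^{\otimes2}$ and $S_3=C_6\sum_i\pi_{0i}\Phi_i^{\otimes3}$, where $C_3,C_6$ are known functions of the $\gamma_l$. It whitens, extracts $k$ pairs $(\mu,u)$, and returns the vectors $\mu(C_3/C_6)(W^\dagger)^\top u$.

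The last theorem of their Section 5.3 is stated in terms of an effective sample size $n_0$. For fixed model parameters, it claims error $O\bigl(\delta^{-1}\sqrt{\log(3/\delta)/n_0}\bigr)$ with probability $1-\delta$, once $\log(3/\delta)/n_0$ is below a constant. This overlooks the dependence between documents that share an ancestor below the root.

**Proposition 4.**

(a) *That guarantee fails for three-level trees, whatever estimator is used.*

(b) *Suppose the root has $n$ children, $k$ is known, and the pairs are exact top pairs obtained with deflation. Put $B=d+(C_6\min_i\pi_{0i}\,\sigma_k(\Phi)^2)^{-1}$, where $\sigma_k$ is the $k$-th singular value. There is an absolute constant $c$ such that, for $\epsilon,\delta\in(0,1)$ and $n\ge B^c\epsilon^{-2}\log(3/\delta)$, all topics are recovered to within $\epsilon$, up to permutation, with probability at least $1-\delta$.*

The proof is in Appendix C.

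## 6 Conclusion

The reconstruction guarantee for the spectral IBP follows from an entrywise moment bound, a singular value decomposition and one inequality for deflation. That inequality needs no eigenvalue gap and no optimality condition, so it applies to any solver that nearly maximizes the objective. We have not tried to optimize the exponent of $B$.

## Appendix A. Reconstruction Analysis for the Spectral IBP

### A.1 The whitening matrix

As in Hsu and Kakade (2013), we compare the empirical whitening with an exact one chosen to lie close to it.

**Lemma 5.** *Let $A\in\mathbb R^{d\times K}$ have $K$-th singular value $1$, with $d\le B$ and $\|A\|\le B$. Let $\hat S_2=AA^\top+O_B(\xi)$ be symmetric, with $\xi$ small, and form $W=U\Sigma^{-1/2}$ from its $K$ largest eigenvalues. Then $W$ and $W^\dagger$ are $O_B(1)$, and some orthonormal basis $v_1,\dots,v_K$ satisfies*
$$W^\top a_i=v_i+O_B(\xi),\qquad (W^\dagger)^\top v_i=a_i+O_B(\xi).$$

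**Proof.** By Weyl's inequality, the diagonal entries of $\Sigma$ lie in $[\frac12,2B^2]$. This bounds $W$ and $W^\dagger$.

Since $W^\top\hat S_2W=I$, the square matrix $G=W^\top A$ satisfies $GG^\top=I+O_B(\xi)$. Replacing its singular values by $1$ gives an orthogonal matrix $V=G+O_B(\xi)$. Let $v_i$ be its columns, which proves the first estimate. For the second,
$$(W^\dagger)^\top=U\Sigma^{1/2}=\hat S_2W=AG^\top+O_B(\xi)=AV^\top+O_B(\xi).\qquad∎$$

### A.2 Deflation

Let $r\in\{3,4\}$, let $v_1,\dots,v_K$ be an orthonormal basis of $\mathbb R^K$ with $K\le B$, and let $|\lambda_i|\le B$. Let $F$ be a symmetric tensor with
$$\Bigl\|F-\sum_i\lambda_iv_i^{\otimes r}\Bigr\|\le\eta,\qquad\text{where}\quad\rho:=5\sqrt\eta\le\frac1{250B^2}.$$
A pair $(\mu,u)$ with $\|u\|=1$ *matches* the index $i$ if $\|u-v_i\|\le\rho$ and $|\mu-\lambda_i|\le\rho$. We may always replace $(\mu,u)$ by $((-1)^r\mu,-u)$, since both give the same tensor $\mu u^{\otimes r}$.

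**Lemma 6.** *Suppose $(\mu_j,u_j)$ matches $j$ for each $j$ in a set $J\subseteq[K]$. Put*
$$D=F-\sum_{j\in J}\mu_ju_j^{\otimes r},\qquad\Lambda=\max_{i\notin J}|\lambda_i|,$$
*where an empty maximum is zero. Then:*

(a) $\Lambda-2\eta\le\max_{\|u\|=1}|D(u)|\le\max\{\Lambda,\tfrac14\}+2\eta$.

(b) *If $\Lambda\ge\frac12$ and a unit vector $u$ has $|D(u)|\ge\Lambda-3\eta$, then $(D(u),u)$ matches some $i\notin J$. Its eigenvalue error is at most $32\eta$.*

**Proof.** Fix a unit vector $u$ and write $y_i=\langle v_i,u\rangle$. For $j\in J$, let $b_j=\langle u_j,u\rangle$ and $h_j=\max\{|y_j|,|b_j|\}$. Then $|y_j-b_j|\le\rho$ and $h_j\le\min\{1,|y_j|+\rho\}$. Since $r\ge3$,
$$|\lambda_jy_j^r-\mu_jb_j^r|\le B\,|y_j^r-b_j^r|+\rho|b_j|^r\le5B\rho h_j^2\le10B\rho\,(y_j^2+\rho^2).$$
Sum over $j\in J$, using $10B\rho\le\frac14$ and $10KB\rho^3=250KB\rho\,\eta\le\eta$. Adding the error of $F$ gives the key inequality
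$$\Bigl|D(u)-\sum_{i\notin J}\lambda_iy_i^r\Bigr|\le\frac14\sum_{j\in J}y_j^2+2\eta.\tag{3}$$
The weights $y_i^2$ sum to one, so (3) implies
$$|D(u)|\le\max\Bigl\{\max_{i\notin J}|\lambda_iy_i|,\ \tfrac14\Bigr\}+2\eta.\tag{4}$$
Part (a) follows from (4), and from (3) at $u=v_i$ for $i\notin J$.

In part (b) we have $\Lambda-5\eta>\frac14$, so (4) yields an index $i\notin J$ with $\Lambda|y_i|\ge\Lambda-5\eta$. Choose the sign of $u$ so that $y_i>0$. Then $\Lambda(1-y_i)\le5\eta$, and
$$\|u-v_i\|^2=2(1-y_i)\le20\eta\le\rho^2.$$
Using (3) once more,
$$|D(u)-\lambda_i|\le\Lambda(1-y_i^r)+\Lambda(1-y_i^2)+2\eta\le6\Lambda(1-y_i)+2\eta\le32\eta\le\rho.\qquad∎$$

The same $\rho$ appears in the hypothesis and the conclusion, so the lemma can be iterated without loss.

### A.3 Proof of Theorem 3

The sample size gives $\xi\le\epsilon^2B^{-c/2}$, which is small for large $c$. We work on the event of Lemma 2.

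**Whitening.** By Weyl's inequality, $\hat S_2$ has $K$ eigenvalues above $\frac12$, and the others are $O_B(\xi)<\epsilon/2$. Step 2 therefore finds the correct $K$. Lemmas 1, 2 and 5 give
$$\hat W_3=\sum_i\alpha_iv_i^{\otimes3}+O_B(\xi),\qquad\hat W_4=\sum_i\beta_iv_i^{\otimes4}+O_B(\xi).$$
Fix an absolute $c_1\ge0$ such that $\eta=B^{c_1}\xi$ bounds both errors. For large $c$, Lemma 6 applies to both tensors, with $\rho=O_B(\sqrt\xi)$.

We use only one property of the computed pairs, namely
$$|D(u)|\ge\Lambda-3\eta\quad\text{whenever }\Lambda\ge\tfrac12.\tag{5}$$
Exact top pairs have this property by Lemma 6(a).

**Third order.** Take $\lambda_i=\alpha_i$ and start with $J=\emptyset$. If a computed pair has $|\mu|>1$, then Lemma 6(a) forces $\Lambda\ge\frac12$. By (5) and Lemma 6(b), the pair matches a new index, which we add to $J$. Hence step 3 records at most $K$ pairs.

When it stops, (5) gives $\Lambda\le1+3\eta$. By (2), every remaining index then has
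$$\beta_i=\alpha_i^2-2\le-\tfrac12.\tag{6}$$

**Fourth order.** Now take $\lambda_i=\beta_i$. For each recorded pair,
$$|(\mu_j^2-2)-\beta_j|=|\mu_j^2-\alpha_j^2|\le32\eta(2B+1)\le\rho.\tag{7}$$
The pairs subtracted at the start of step 4 therefore match their indices. By (6), $\Lambda\ge\frac12$ as long as $J\ne[K]$. So each further round matches a new index, by (5) and Lemma 6(b), until every index has been matched exactly once.

**Reconstruction.** Let $(\mu,u)$ be the pair matching $i$, signed so that $\|u-v_i\|\le\rho$. Since $M_1=\sum_l(\pi_l/\sqrt{q_l})a_l$, Lemmas 2 and 5 give
$$\langle u,W^\top\hat M_1\rangle=\pi_i/\sqrt{q_i}+O_B(\rho).$$
This is positive, because $\pi_i/\sqrt{q_i}\ge\sqrt{q_i}\ge B^{-1/2}$. Thus step 5 selects this sign.

By (2), together with (7) for pairs from step 3, we have $|Z^{-2}-1/q_i|\le\rho$. As $1/q_i\ge4$, also $|Z^{-1}-q_i^{-1/2}|\le\rho$. Lemma 5 now yields
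$$Z^{-1}(W^\dagger)^\top u=q_i^{-1/2}a_i+O_B(\rho)=\Phi_i+O_B(\sqrt\xi).$$
Since $\sqrt\xi\le\epsilon B^{-c/4}$, the error is at most $\epsilon$ for large $c$. ∎

## Appendix B. The Tensor Power Method

It suffices to verify (5). We track ratios of coordinates, as Anandkumar et al. (2014) do.

**Lemma 7.** *In the setting of Lemma 6, let $\Lambda\ge\frac12$ and let $\eta$ be small. With probability at least $\frac12(4K)^{-9}$, one random start followed by $N\ge4\log(1/\eta)$ iterations gives $|D(u)|\ge\Lambda-3\eta$.*

**Proof.** Keep the notation of the proof of Lemma 6. For $j\in J$,
$$\|\lambda_jy_j^{r-1}v_j-\mu_jb_j^{r-1}u_j\|\le B|y_j^{r-1}-b_j^{r-1}|+h_j\|\lambda_jv_j-\mu_ju_j\|\le5B\rho\,(|y_j|+\rho).$$
Summing, and using $\rho^2=25\eta$, we obtain
$$T(D,I,u,\dots,u)=\sum_{l\notin J}\lambda_ly_l^{r-1}v_l+O_B\Bigl(\rho\max_{j\in J}|y_j|+\eta\Bigr).\tag{8}$$

Choose $i\notin J$ with $|\lambda_i|=\Lambda$, and let $t=\max_{l\ne i}|y_l/y_i|$. Suppose $t\le\frac12$. Then $|y_i|\ge K^{-1/2}$, so $|\lambda_iy_i^{r-1}|\ge\frac12K^{-3/2}$. Dividing (8) by $\lambda_iy_i^{r-1}$ shows that the next iterate has ratio
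$$t'\le\frac{t^2+\omega}{1-\omega},\qquad\omega=O_B(\rho t+\eta).$$
For small $\eta$ we have $\omega\le\frac15$ and $\omega\le t/10+O_B(\eta)$. Hence $t'\le\frac34t+O_B(\eta)\le\frac12$, with the same constant at every iteration. After $N$ iterations $t=O_B(\eta)$, and so $1-y_i^2=O_B(\eta^2)$. By (3),
$$|D(u)|\ge\Lambda-2\eta-O_B(\eta^2)\ge\Lambda-3\eta.$$

It remains to bound the probability that the start has $t\le\frac12$. Its coordinates are proportional to independent standard normals $g_l$. Let $s=\sqrt{2\log4K}$. With probability at least $1-2Ke^{-s^2/2}=\frac12$, we have $|g_l|\le s$ for all $l\ne i$. Independently,
$$\Pr\{2s\le|g_i|\le3s\}\ge\sqrt{2/\pi}\;s\,e^{-9s^2/2}\ge(4K)^{-9}.\qquad∎$$

In Theorem 3 we have $\eta\ge m^{-1/2}$, so $2\log m$ iterations suffice. With the stated number of starts, each call violates (5) with probability at most $\delta/(4K)$, given that the earlier calls satisfied it. There are at most $K+1$ calls, so this adds at most $\delta/2$ to the failure probability. The last clause of Theorem 3 follows.

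**Remark 8.** An exact top pair satisfies $T(D,I,u,\dots,u)=\mu u$. In the situation of Lemma 6(b), we have $|\mu|\ge\frac14$ and $|y_l|\le\rho$ for $l\ne i$. Then (8) gives $y_l=O_B(\eta)$ for $l\ne i$, and hence $\|u-v_i\|=O_B(\eta)$. The eigenvalue error is already at most $32\eta$. The final error in Appendix A.3 is therefore $O_B(\xi)$, so $m\ge B^c\epsilon^{-2}\log^5(3/\delta)$ suffices.

## Appendix C. Proof of Proposition 4

**(a)** Let the root have one child, which has $N$ documents of three words each. TWZS assign effective sample size $1$ to a leaf, and $b^2/\sum_jn_j^{-1}$ to a node whose $b$ children have sizes $n_j$. Here this gives $n_0=N$. Take $\pi_0=(\frac12,\frac12)$ and all $\gamma_l=\frac12$, and let $\Phi$ be either $(e_1,e_2)$ or $(e_1,e_3)$ in $\mathbb R^{3\times2}$.

The child's weight on the second topic has law $\mathrm{Beta}(\frac14,\frac14)$. It is below $1/(6N)$ with probability at least $2\kappa N^{-1/4}$, for an absolute $\kappa>0$. In that case, with probability at least $\frac12$, no word uses the second topic. Under either dictionary, all words therefore equal $e_1$ with probability at least $\kappa N^{-1/4}$.

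Two vectors cannot approximate all of $e_1,e_2,e_3$ to within $\frac12$. So for one of the dictionaries, the estimator errs by more than $\frac12$ with probability at least $\kappa N^{-1/4}/2$. However, for $\delta=\kappa N^{-1/4}/4$ and large $N$, the claimed guarantee applies and bounds the error by $O(N^{-1/4}\sqrt{\log N})$. This is a contradiction.

**(b)** Draws from a node can be generated by partitioning them with a Chinese restaurant process and giving each block an independent draw from the parent (Blackwell and MacQueen, 1973). Apply this to three words of one document, repeatedly, up to the root. The result is an exchangeable random partition whose blocks receive independent topics from $\pi_0$.

Let $p_1$, $p_2$ and $p_3$ be the probabilities of one block, of a given two-block partition, and of three blocks. With $P_r=\sum_i\pi_{0i}\Phi_i^{\otimes r}$, we have $M_1=P_1$ and
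$$M_2=(p_1+p_2)P_2+(1-p_1-p_2)M_1^{\otimes2},\qquad M_3=p_1P_3+p_2\mathfrak S_3[P_2\otimes M_1]+p_3M_1^{\otimes3}.$$
Thus $C_3=p_1+p_2\ge C_6=p_1>0$, and the tensors of the algorithm are
$$S_2=M_2-(1-C_3)M_1^{\otimes2},\qquad S_3=M_3-p_3M_1^{\otimes3}-\frac{p_2}{C_3}\mathfrak S_3[S_2\otimes M_1].$$

The $n$ subtrees of the root give independent unbiased moment estimates with entries in $[0,1]$. Put $\xi=\sqrt{\log(3/\delta)/n}$. Hoeffding's inequality and a union bound give $\hat S_r=S_r+O_B(\xi)$ with probability at least $1-\delta$.

Let $s$ be the $k$-th singular value of $\Phi\,\mathrm{diag}(\sqrt{\pi_0})$, so that $B^{-1/2}\le s\le1$. With $a_i=\sqrt{\pi_{0i}}\,\Phi_i/s$,
$$\frac{S_2}{C_3s^2}=AA^\top,\qquad\frac{S_3}{C_6s^3}=\sum_i\pi_{0i}^{-1/2}a_i^{\otimes3}.$$
In terms of these rescaled tensors, the algorithm returns $s\mu(W^\dagger)^\top u$. The eigenvalues $\pi_{0i}^{-1/2}$ lie in $[1,B]$, so by Lemmas 5 and 6 the $k$ top pairs match distinct indices. By Remark 8, the corresponding outputs are $s\,\pi_{0i}^{-1/2}a_i+O_B(\xi)=\Phi_i+O_B(\xi)$. The error is at most $\epsilon$ for large $c$. ∎
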